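# THE ERDMANN CONDITION FOR NONSMOOTH FIRST INTEGRALS IN OPTIMAL CONTROL AND THE CALCULUS OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $x$ be an optimal arc for a problem with a smooth Hamiltonian $H(t,x,p)$, and let $p$ be its costate. By Hamilton's equations, $F(t,x(t),p(t))$ is constant for every smooth *first integral* $F$, that is, every smooth solution of

$$DF:=F_t+\{F,H\}=0,\qquad \{F,H\}=F_x\cdot H_p-F_p\cdot H_x. \tag{1.1}$$

For an autonomous problem, the choice $F=H$ gives the second Erdmann condition.

When $H$ is only Lipschitz, Hamilton's equations become the inclusion $(-\dot p,\dot x)\in\partial H$, whose solutions need not conserve even $H$. Clarke [**3**] observed this, and obtained the Erdmann condition as a separate necessary condition: the costate can be chosen so that

$$(\dot H(t),-\dot p(t),\dot x(t))\in\partial H(t,x(t),p(t))\quad\text{a.e.}, \tag{1.2}$$

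where $H(t)=H(t,x(t),p(t))$.

Equation (1.1) still makes sense in this setting, almost everywhere if $F$ is Lipschitz and in the sense of distributions if $F$ is continuous. It gives no direct information on a null set such as a single curve. We ask which first integrals besides the energy are nevertheless conserved by some costate of an optimal arc, and whether one costate will serve for all of them.

For Lipschitz integrals the answer depends on differentiability in $p$. In §§ 2 and 3 we treat the differential inclusion problem of [**3**], without convexity. We construct one costate which conserves every locally Lipschitz first integral $F$, on every open region where either $H$ or $F$ has a continuous gradient in $p$. The proviso cannot be dropped. In § 5 we give a planar problem with a unique solution and a unique costate, along which a Lipschitz first integral is equal to $t$.

For continuous integrals there is an exact threshold. Suppose that $H_p$ is Lipschitz in $(t,x)$ and has modulus of continuity $\mu$ in $p$, and that the problem is calm. Then some costate conserves all continuous first integrals with modulus $\omega$ in $(t,x)$, provided that

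$$\liminf_{r\downarrow0}\ \omega(r)\,\mu(\omega(r))/r=0. \tag{1.3}$$

The same holds for Lipschitz minimizers of locally Lipschitz Lagrangians which are convex and superlinear in the velocity (§ 4). For every pair of concave moduli violating (1.3) there is a counterexample (§ 5). In particular, along shortest paths of a Lipschitz Riemannian metric, continuous first integrals which are Hölder in $x$ with exponent greater than $1/2$ are conserved, and those with exponent $1/2$ need not be.

The closest earlier result is (1.2) itself. For its later forms, including the Hamiltonian inclusion without convexity and the extended Euler–Lagrange inclusion, see [**5**] [**16**]. Example 5.3 shows that these conditions do not imply ours. The Noether theorems of Sussmann [**14**] and Torres [**15**] start from a symmetry of the problem, whereas here $F$ need not generate any flow. Commutation of nonsmooth Hamiltonians has been studied through Hamilton–Jacobi equations by Motta and Rampazzo [**12**], Cardin and Viterbo [**2**], and Davini and Zavidovique [**7**]. That shortest paths of Lipschitz metrics solve the geodesic equation in Filippov's sense is shown in [**11**], and trajectories of rough Hamiltonian fields which fail to conserve energy are constructed in [**10**]. As to method, deriving necessary conditions by mollifying the data goes back to Warga [**17**]. Lemma 2.2 is a commutator estimate in the tradition of [**9**] [**6**], with unequal scales in position and momentum as in Bouchut [**1**]. In § 3 we use the Baire category method [**8**] and the known link between relaxation gaps and abnormality (see [**13**]).

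**2. First integrals in optimal control.**

2.1. *Statement of the problem.* Let $X\subset\mathbf R^n$ be open. Let $E$ be a multifunction on $[0,1]\times X$ whose values are nonempty compact subsets of $\mathbf R^n$, and which is Lipschitz in the Hausdorff metric. A *trajectory* is an absolutely continuous $y:[0,1]\to X$ with $\dot y\in E(t,y)$ a.e. Given closed sets $C_0,C_1$ and a locally Lipschitz $\phi:\mathbf R^n\to\mathbf R$, we minimize $\phi(y(1))$ over the trajectories for which

$$d(y):=d(C_0;y(0))+d(C_1;y(1))=0,$$

where $d(C;\cdot)$ is the distance to $C$. "Local" always refers to the uniform norm. We call the problem *calm* at a local solution $x$ if, for some $N$, $x$ locally minimizes $\phi(y(1))+Nd(y)$ among all trajectories (compare the proof of [**3**, Theorem 3.1]).

The Hamiltonian is $H(t,x,p)=\max\{p\cdot v:v\in E(t,x)\}$. We write $\partial$ for the generalized gradient, and $\partial_L$, $N_L$ for the limiting subdifferential and normal cone [**16**].

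Let $F$ be continuous on an open set $\Omega\subset(0,1)\times X\times\mathbf R^n$. We define the distribution $DF=F_t+\{F,H\}$ by

$$\{F,H\}=\operatorname{div}_x(FH_p)-\operatorname{div}_p(FH_x). \tag{2.1}$$

For locally Lipschitz $F$ this agrees with the expression in (1.1).

A *modulus* is a continuous, concave, strictly increasing function on $[0,\infty)$ which vanishes at $0$. Fix any sequence $r_i\downarrow0$, and write $s=(t,x)$.

*Definition.* $F$ is of

*type* I if it is locally Lipschitz and $H$ is differentiable in $p$ on $\Omega$;

*type* II if it is locally Lipschitz and, for some constant $c$, the gradient $(F-cH)_p$ exists and is continuous on $\Omega$;

*type* III if $H$ is differentiable in $p$ on $\Omega$ and there are moduli $\omega,\mu$ with $\omega(r_i)\mu(\omega(r_i))/r_i\to0$ such that on each compact subset of $\Omega$, for some $C$,

$$|F(s,p)-F(s',p)|\le C\omega(|s-s'|), \tag{2.2}$$

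$$|H_p(s,p)-H_p(s',p')|\le C|s-s'|+C\mu(|p-p'|). \tag{2.3}$$

A pair of arcs $(x,p)$ *respects* a type if, for every $\Omega$ and every $F$ of that type with $DF\le0$, the function $F(t,x(t),p(t))$ is nonincreasing on each interval during which $(t,x(t),p(t))\in\Omega$.

First integrals of that type are then constant on such intervals. For $\omega=r^\alpha$ and $\mu=r^\beta$, the condition on the moduli reads $\alpha(1+\beta)>1$, whatever the sequence $r_i$.

2.2. *Statement of the theorem.*

THEOREM 2.1. *Let $x$ be a local solution. There are a Lipschitz arc $p$ and $\lambda\in\{0,1\}$, with $|p(t)|+\lambda>0$ for all $t$, such that $(x,p)$ respects types* I *and* II *and*

$$p(0)\in N_L(C_0;x(0)),\qquad -p(1)\in\lambda\partial_L\phi(x(1))+N_L(C_1;x(1)). \tag{2.4}$$

*If the problem is calm at $x$, we may require in addition that $\lambda=1$, that $(x,p)$ respect type* III, *and that*

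$$(-\dot H(t),\dot p(t))\in\operatorname{co}\{\zeta:(\zeta,p(t))\in N_L(\operatorname{Gr}\operatorname{co}E;(t,x(t),\dot x(t)))\}\quad\text{a.e.} \tag{2.5}$$

*Remark.* Condition (2.5) is the extended Euler–Lagrange inclusion for the convexified velocity sets.

Two consequences hold for any Lipschitz pair respecting types I and II. First, let $F$ be of one of these types and $DF\le g$, with $g$ continuous. Applying the definition to $F-mt$ on small open sets gives

$$\tfrac{d}{dt}F(t,x(t),p(t))\le g(t,x(t),p(t)) \tag{2.6}$$

for almost every $t$ at which the curve is in $\Omega$.

Second, (1.2) holds. Indeed, $F=cH-a\cdot p+b\cdot x$ is of type II, and $DF=(c,a,b)\cdot\nabla H$. Suppose that (1.2) fails at an interior time where the derivatives exist. By separation and the upper semicontinuity of $\partial H$, we can choose $c,a,b,m$ so that $DF\le m$ near the corresponding point while $dF/dt>m$ at that time. This contradicts the monotonicity of $F-mt$.

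The main work lies in the following case, from which the theorem is deduced in § 3.

PROPOSITION 2.1. *Let $E$ have convex values, let $\ell$ be locally Lipschitz, and let $x$ locally minimize $\ell(y(0),y(1))$ among all trajectories. There is a Lipschitz arc $p$ satisfying* (2.5) *and $(p(0),-p(1))\in\partial_L\ell(x(0),x(1))$, such that $(x,p)$ respects types* I, II *and* III.

2.3. *Reduction to the autonomous case.* Only the data near the graph of $x$ matter. We may compose $E$ with the projection of $t$ onto $[0,1]$ and of $y$ onto a small ball about $x(t)$. Thus we assume that $E$ is defined everywhere, is bounded by $M$, and has Lipschitz constant $k$. Likewise we take $\ell$ and $\phi$ globally Lipschitz. We use three standard facts about such multifunctions [**4**, Chapter 3] [**16**, Chapters 2 and 7].

(F1) If $z$ is an arc and $e(t)=d(E(t,z(t));\dot z(t))$, there is a trajectory $y$ with $y(0)=z(0)$ and $|\dot y-\dot z|\le e+C\int_0^1e$ a.e. Here $C$ depends only on the Lipschitz constant of $E$ in the state.

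(F2) The trajectories of $\operatorname{co}E$ are the uniform limits of those of $E$. Closed bounded sets of them are compact.

(F3) Under the hypotheses of Proposition 2.1, some arc $p$ satisfies $(p(0),-p(1))\in\partial_L\ell(x(0),x(1))$ and $(-\dot p,\dot x)\in\partial H(t,x,p)$ a.e., the generalized gradient being taken in $(x,p)$.

It suffices to prove the following autonomous statement.

(A) *If $E=E(y)$, there is a Lipschitz arc $p$ satisfying the endpoint condition of the proposition, such that $H(x(t),p(t))$ is constant and*

$$\dot p\in\operatorname{co}\{\zeta:(\zeta,p)\in N_L(\operatorname{Gr}E;(x,\dot x))\}\quad\text{a.e.}, \tag{2.7}$$

*and such that the required monotonicity holds for all $F(y,q)$ independent of $t$ which are of type* I, *of type* II *with $c=0$, or of type* III.

To see this, put $\bar E(y_0,y)=\{1\}\times E(y_0,y)$, with Hamiltonian $\bar H=q_0+H(y_0,y,q)$. By (F1), the arc $(t,x(t))$ locally minimizes $\ell+N|y_0(0)|$ for large $N$. Let $(p_0,p)$ be given by (A). Since $\bar H$ is constant, $\dot p_0=-\dot H$, and (2.7) becomes (2.5). If $F$ is regarded as a function of $(y_0,y,q_0,q)$, then $\{F,\bar H\}=DF$, and types I and III are preserved. For type II, apply (A) to $F-c\bar H=(F-cH)-cq_0$, which has the same bracket with $\bar H$ as $F$.

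2.4. *Approximate extremals.* We now prove (A). Given $\theta\in(0,1)$, choose a smooth $u:[0,1]\to\mathbf R^n$ with $|u|\le M$ and $\int|u-\dot x|^2\le\theta$. For $0<\eta<\theta$ put $\epsilon=\eta/\theta$. Constants $C$ do not depend on $\theta$ or $\eta$. Define

$$K(t,y,q)=\max\{q\cdot v-\tfrac\epsilon2|v-u(t)|^2:v\in E(y)\}.$$

The maximizer is $v=K_q$, the projection of $u+q/\epsilon$ on $E(y)$. It is continuous, and $1/\epsilon$-Lipschitz in $q$. It also maximizes the scalar product with $q-\epsilon(v-u)$ over $E(y)$. Completing the square therefore gives

$$K(t,y,q)=\min_{|w|\le2M}\{H(y,q-\epsilon w)+\epsilon w\cdot u(t)+\tfrac\epsilon2|w|^2\}, \tag{2.8}$$

with the minimum attained at $w=K_q-u$. For this $w$,

$$K_q(t,y,q)\in\partial_qH(y,q-\epsilon w). \tag{2.9}$$

By (2.8), $K$ is Lipschitz in $y$ with constant $k(|q|+2M)$. For $q$ in a bounded set we also have

$$|K_q(t,y,q)-K_q(t,y',q)|\le C\sqrt\theta\quad\text{if }|y-y'|\le2\eta. \tag{2.10}$$

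For $K(t,y,\cdot)-K(t,y',\cdot)$ is $O(\eta)$ on bounded sets and has a $2/\epsilon$-Lipschitz gradient, so that Taylor's formula with an increment of length $\sqrt{\eta\epsilon}$ gives (2.10).

Let $\rho\ge0$ be a smooth even mollifier supported in the unit ball, and $\rho_\eta=\eta^{-n}\rho(\cdot/\eta)$. Let $\mathcal H$ be the convolution of $K$ with $\rho_\eta$ in the variable $y$. It is $C^1$, and for bounded $q$

$$|\mathcal H-H|\le C\epsilon,\qquad|\mathcal H_t|\le2M\epsilon\max|\dot u|. \tag{2.11}$$

LEMMA 2.1. *For small $\theta$ and all $\eta<\theta$, the system $\dot y=\mathcal H_q$, $\dot q=-\mathcal H_y$ has a solution on $[0,1]$ with $|q|\le C$ and*

$$|y(0)-x(0)|^2+\int_0^1|\dot y-\dot x|^2\le C\theta, \tag{2.12}$$

$$\big(q(0)-\epsilon(y(0)-x(0)),\,-q(1)\big)\in\partial_L\ell(y(0),y(1)). \tag{2.13}$$

*Proof.* Let $x$ be optimal within distance $\delta_0$, with cost $\ell_*$. The sets

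$$\Gamma(t,y)=\{(a,v):v\in E(y),\ \tfrac\epsilon2|v-u(t)|^2\le a\le2M^2\}$$

are compact and convex, and Lipschitz in $y$ uniformly in $\theta,\eta$. Mollifying their support function in $y$ by $\rho_\eta$ gives the support function of sets $\Gamma_\eta(t,y)$. These have the same properties and lie within Hausdorff distance $C\eta$ of $\Gamma(t,y)$. By (F2), the functional

$$J=\ell(y(0),y(1))+\tfrac\epsilon2|y(0)-x(0)|^2+y_0(1)-y_0(0)$$

has a minimizer $(y_0,y)$ among the trajectories of $\Gamma_\eta$ with $|y-x|\le\delta_0/2$.

Applying (F1) to the arc $(\frac\epsilon2\int_0^t|\dot x-u|^2,\,x)$ shows that $\min J\le\ell_*+C\eta$, since $\epsilon\theta=\eta$. In the other direction, (F1) gives a trajectory $(z_0,z)$ of $\Gamma$ with the same initial point as $(y_0,y)$ and with velocity differing by at most $C\eta$. Since $\ell(z(0),z(1))\ge\ell_*$, we get

$$\tfrac\epsilon2\Big(|y(0)-x(0)|^2+\int_0^1|\dot z-u|^2\Big)\le C\eta.$$

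This yields (2.12).

For small $\theta$ the constraint $|y-x|\le\delta_0/2$ is thus inactive, and (F3) provides a costate $(q_0,q)$ with $q_0\equiv-1$ and (2.13). For $q_0<0$ the Hamiltonian of $\Gamma_\eta$ is the $C^1$ function $|q_0|\mathcal H(t,y,q/|q_0|)$, so the inclusion in (F3) gives the stated system. Finally, $q(1)$ is bounded by (2.13), and Gronwall's inequality bounds $q$. ∎

2.5. *An estimate for the bracket.*

LEMMA 2.2. *Let $F(y,q)$ be as in* (A) *on an open set $\Omega\subset\mathbf R^{2n}$, with $\{F,H\}\le0$, and let $Q\subset\Omega$ be compact. For each $\theta$ there are $C^1$ functions $F_i$, defined near $Q$ and converging uniformly to $F$ on $Q$, such that, with $\eta=r_i$,*

$$\limsup_{i\to\infty}\ \max_{[0,1]\times Q}\{F_i,\mathcal H\}\le C\sqrt\theta.$$

*Proof for types* I *and* III. In type I put $\omega(r)=r$, and note that $H_q$ is continuous on $\Omega$ because $H$ is convex in $q$. In type III multiply $\omega$ by a constant so that $\omega(r)\ge r$ on $[0,1]$. Set $\delta=\omega(\eta)/\theta\ge\epsilon$ and

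$$F_i(y_*,q_*)=\int F\psi,\qquad\psi(y,q)=\rho_\eta(y_*-y)\rho_\delta(q_*-q).$$

Fix $t$ and $(y_*,q_*)\in Q$. For large $i$ the box

$$B=\{|y-y_*|\le\eta,\ |q-q_*|\le(2M+1)\delta\}$$

lies in a fixed compact subset of $\Omega$. Let $\nu$ and $\sigma$ be the oscillations of $F$ and $H_q$ on $B$. Let $\kappa$ be the maximum of $|H_q(y,q)-H_q(y',q)|$ over $(y,q),(y',q)\in B$. We claim that

$$\{F_i,\mathcal H\}(t,y_*,q_*)\le C\Big(\theta+\frac{\omega(\eta)\sigma}{\eta}+\frac{\nu\kappa}{\eta}\Big). \tag{2.14}$$

Write $A$ and $A'$ for $\mathcal H_q$ and $\mathcal H_y$ at $(t,y_*,q_*)$. Testing $\{F,H\}\le0$ against $\psi$ shows that the left side of (2.14) is at most

$$I(F):=\int F\,[\psi_y\cdot(H_q-A)-\psi_q\cdot(H_y-A')]\,dy\,dq.$$

The functional $I$ vanishes on constants. Write $F=F(y_*,q_*)+f(q)+S(y,q)$, where $S=F(y,q)-F(y_*,q)$. Then $|f|\le\nu$ and $|S|\le C\omega(\eta)$ on $B$.

By (2.9), $A$ is an average of values of $H_q$ on $B$, so $|H_q-A|\le\sigma$. Also $|H_y-A'|\le C$, $\int|\psi_y|\le C/\eta$ and $\int|\psi_q|\le C/\delta$. Hence

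$$|I(S)|\le C\omega(\eta)(\sigma/\eta+1/\delta),$$

which accounts for the first two terms of (2.14).

In the first term of $I(f)$ we may replace $A$ by $H_q(y_*,q)$, since $\int\psi_y\,dy=0$. That term is then at most $C\nu\kappa/\eta$. In the second term, integration in $y$ produces the vector

$$\int\rho_\eta(y_*-y)(H_y(y,q)-A')\,dy=\int\nabla\rho_\eta(y_*-y)\,[H(y,q)-K(t,y,q_*)]\,dy.$$

For $|q-q_*|\le\delta$ and $|w|\le2M$, the function $y\mapsto H(y,q)-H(y,q_*-\epsilon w)$ has oscillation at most $(2M+1)\delta\kappa$ on $|y-y_*|\le\eta$. By (2.8), so does the expression in square brackets. The vector is therefore $O(\delta\kappa/\eta)$, and the second term is also at most $C\nu\kappa/\eta$. This proves (2.14).

Now keep $\theta$ fixed and let $i\to\infty$. In type I we have $\nu\le C\eta/\theta$ and $\kappa\le\sigma\to0$. In type III we have $\nu\to0$, $\kappa\le C\eta$ and, by concavity, $\sigma\le C(\eta+\mu(\omega(\eta))/\theta)$. In both cases the last two terms of (2.14) tend to $0$ uniformly.

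*Proof for type* II. Let $F_i$ be the convolution of $F$ with $\rho_\eta$ in $y$ alone. Choose points $(t_i,y_i,q_i)$ attaining the maxima. Pass to a subsequence which realizes the upper limit and along which these points converge to some $(t_*,y_*,q_*)$.

Evaluate each of $F-F(y_i,q_i)$, $H-H(y_i,q_i)$ and $K(t_i,\cdot)-H(y_i,q_i)$ at $(y_i+\epsilon\xi,\,q_i+\epsilon w)$, and divide by $\epsilon$. Call the resulting functions of $(\xi,w)$ respectively $F^i,H^i,K^i$. They are bounded at the origin, and on each bounded set they have Lipschitz constant $C$ for large $i$. We may suppose that they converge locally uniformly to $\hat F,\hat H,\hat K$. The continuity of $F_q$ and (2.8) give

$$\hat F=U(\xi)+b\cdot w,\qquad\hat K=\min_{|w'|\le2M}\{\hat H(\xi,w-w')+w'\cdot u(t_*)+\tfrac12|w'|^2\},$$

where $b=F_q(y_*,q_*)$ and $|\nabla U|\le C$.

The gradients of $H^i$ converge weak$^*$, so (2.1) gives $\{\hat F,\hat H\}\le0$. The coefficients of the operator

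$$W\mapsto\{\hat F,W\}=\nabla U\cdot W_w-b\cdot W_\xi$$

do not depend on $w$. Each function under the minimum sign therefore satisfies $\{\hat F,W\}\le0$ a.e. So does the minimum of finitely many of them, since its gradient agrees at almost every point with the gradient of one of them. Taking an increasing sequence of finite sets of $w'$ with dense union, and a weak$^*$ limit, we obtain $\{\hat F,\hat K\}\le0$ a.e.

Since $K^i_w$ is $1$-Lipschitz in $w$, the gradient $\hat K_w$ exists, is $1$-Lipschitz in $w$, and is the pointwise limit of $K^i_w$. Consequently $\{F_i,\mathcal H\}(t_i,y_i,q_i)$ tends to

$$\int\rho_\theta\nabla U\,d\xi\cdot\int\rho_\theta\hat K_w(\xi,0)\,d\xi-b\cdot\int\rho_\theta\hat K_\xi(\xi,0)\,d\xi.$$

By (2.10), $\hat K_w(\cdot,0)$ has oscillation at most $C\sqrt\theta$ on $|\xi|\le\theta$. The limit is thus within $C\sqrt\theta$ of the value at $w=0$ of

$$\int\rho_\theta(\xi)\{\hat F,\hat K\}(\xi,w)\,d\xi.$$

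This function of $w$ is nonpositive a.e. It is continuous, as one sees by moving the $\xi$-derivative from $\hat K$ to $\rho_\theta$. So it is nonpositive at $0$. ∎

2.6. *Proof of* (A). The solutions in Lemma 2.1 are uniformly bounded and uniformly Lipschitz. For fixed $\theta$ and $\eta=r_i$, a subsequence converges uniformly to a pair $(y^\theta,q^\theta)$. By (2.12), along some sequence $\theta\to0$ these pairs converge uniformly to a pair $(x,p)$. No $F$ enters these choices.

The endpoint condition follows from (2.13). Along each approximating solution $d\mathcal H/dt=\mathcal H_t$. By (2.11), $H$ is therefore constant along $(y^\theta,q^\theta)$, and so along $(x,p)$.

Let $F$ be as in Lemma 2.2, and suppose that $(x,p)$ maps $[a,b]$ into $\Omega$. Take for $Q$ a compact neighbourhood of the image. Integrating $dF_i/dt=\{F_i,\mathcal H\}$ and letting $i\to\infty$, we find for small $\theta$

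$$F(y^\theta(b),q^\theta(b))-F(y^\theta(a),q^\theta(a))\le C\sqrt\theta.$$

Letting $\theta\to0$ gives the required monotonicity.

For (2.7), take a diagonal sequence of solutions $(y_j,q_j)\to(x,p)$ with $\theta_j,\epsilon_j\to0$ and $\dot y_j\to\dot x$ a.e. If $K(t,\cdot,q)$ is differentiable at $y'$ and $v'=K_q(t,y',q)$, then

$$(y,v)\mapsto q\cdot v-\tfrac\epsilon2|v-u|^2-K(t,y,q)$$

attains its maximum over $\operatorname{Gr}E$ at $(y',v')$. Hence $(-K_y,\,q-\epsilon(v'-u))\in N_L(\operatorname{Gr}E;(y',v'))$.

Now $\dot q_j(t)$ is an average of such vectors $-K_y$, which are bounded by $C$. In this average $|y'-y_j(t)|\le\eta_j$ and, by (2.10), $|v'-\dot y_j(t)|\le C\sqrt{\theta_j}$. Since $N_L$ has closed graph, for almost every $t$ the distance from $\dot q_j(t)$ to the compact convex set

$$\operatorname{co}\{\zeta:|\zeta|\le C,\ (\zeta,p(t))\in N_L(\operatorname{Gr}E;(x(t),\dot x(t)))\}$$

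tends to $0$. As $\dot q_j\to\dot p$ weakly, Mazur's lemma gives (2.7). This proves (A) and Proposition 2.1. ∎

**3. Endpoint constraints and calmness.** We now prove Theorem 2.1. If the problem is calm at $x$, then by (F2) $x$ locally minimizes $\phi(y(1))+Nd(y)$ among trajectories of $\operatorname{co}E$. Proposition 2.1 gives all the conclusions, (2.4) following from the sum rule and the inclusion $\partial_Ld(C;\cdot)\subset N_L(C;\cdot)$ on $C$.

In general, let $\mathcal T$ be the compact set of trajectories of $\operatorname{co}E$ with $|y-x|\le1$. We give it the metric of the norm $\|y\|^2=|y(1)|^2+\int_0^1|y|^2$, which induces uniform convergence on $\mathcal T$. Let $Z=\{y\in\mathcal T:d(y)=0\}$. We distinguish two cases, according to whether there is an $N$ such that

$$\operatorname{dist}(y,Z)\le Nd(y)\quad\text{for all }y\in\mathcal T\text{ near }x. \tag{3.1}$$

3.1. *The regular case.*

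LEMMA 3.1. *If* (3.1) *holds, the problem is calm at $x$.*

*Proof.* It is enough to show that trajectories of $E$ are dense in $Z$ near $x$. For then $x$ locally minimizes $\phi(y(1))$ on $Z$, and (3.1) gives calmness.

The function $\int|\dot y|^2$ is lower semicontinuous on $Z$, so its points of continuity are dense by Baire's theorem. Let $y$ be such a point near $x$. Then $y_j\to y$ in $Z$ implies $\dot y_j\to\dot y$ in $L^2$. We show that $y$ is a trajectory of $E$.

Suppose not. Extreme points of $\operatorname{co}E$ belong to $E$. By measurable selection there is therefore a bounded $w$, not a.e. zero, with $\dot y\pm w\in\operatorname{co}E(t,y)$ a.e. Choose an interval of small length $h$ on which $w$ is not a.e. zero, and divide it into $j$ equal parts. On each part choose a real polynomial $\sigma$ of degree at most $2n$ with

$$\max|\sigma|=1,\qquad\int\sigma w\,dt=\int t\sigma w\,dt=0.$$

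This is possible because there are only $2n$ linear conditions. Put $\sigma=0$ elsewhere and $f_j(t)=\int_0^t\sigma w$. On each part, $f_j$ vanishes at the ends and has mean zero. Hence $|f_j|\le C/j$ and $|\int_0^tf_j|\le C/j^2$.

Let $w_j$ be the step function whose values are the averages of $w$ on the parts. By the equivalence of norms on polynomials of degree at most $2n$,

$$\|f_j\|_2\ge(h/j)\big(c_n\|w_j\|_2-\|w-w_j\|_2\big),$$

where $c_n>0$ and the norms are taken over the chosen interval. Thus $\liminf j\|f_j\|_2>0$.

The velocity of $y+f_j$ lies within $k|f_j|$ of $\operatorname{co}E(t,y+f_j)$, and $\int|f_j|\le\sqrt h\|f_j\|_2$. By (F1) and (3.1), for large $j$ there is $y+g_j\in Z$ with $\|g_j-f_j\|_2\le C\sqrt h\|f_j\|_2$, where $C$ is independent of $h$. We take $h$ so small that $C\sqrt h\le\frac12$. Since $g_j\to0$, we have $\|\dot g_j\|_2\to0$, and so

$$\tfrac12\|f_j\|_2^2\le\int_0^1f_j\cdot g_j=-\int_0^1\Big(\int_0^tf_j\Big)\cdot\dot g_j\,dt=o(j^{-2}).$$

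This is a contradiction. ∎

3.2. *The abnormal case.* If (3.1) fails for every $N$, there are $z_j\to x$ in $\mathcal T$ with $a_j:=\operatorname{dist}(z_j,Z)>jd(z_j)$. Let $y_j$ minimize

$$d(y)+\|y-z_j\|^2/(ja_j)$$

over $\mathcal T$. Comparison with $z_j$ gives $\|y_j-z_j\|<a_j\le\|z_j-x\|$. Hence $d(y_j)>0$ and $y_j\to x$.

Put $W(t,y)=|y-z_j(t)|^2/(ja_j)$, and absorb the integral term of the cost by a new state satisfying $\dot y_0=W(t,y)$. The Hamiltonian becomes $H+q_0W$. For large $j$, Proposition 2.1 and (1.2) provide a costate $(-1,q_j)$ with

$$q_j(0)\in\partial_Ld(C_0;y_j(0)),\qquad\operatorname{dist}\big(-q_j(1),\partial_Ld(C_1;y_j(1))\big)\le2/j,$$

$$|\dot q_j|\le k|q_j|+e_j.$$

Here $e_j(t)=|W_y(t,y_j(t))|$, so that $\|e_j\|_2\le2/j$.

At least one endpoint of $y_j$ lies outside its constraint set, and there the limiting subgradients of the distance are unit vectors. A subsequence of $q_j$ therefore converges uniformly to an arc $p$ with $\max(|p(0)|,|p(1)|)=1$ and $|\dot p|\le k|p|$. This arc never vanishes, and it satisfies (2.4) with $\lambda=0$.

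Let $F$ be of type I or II with $DF\le0$, and let $(t,x,p)$ lie in $\Omega$ for $t\in[a,b]$. Then $F$ has the same type relative to $H+q_0W$, and

$$F_t+\{F,H+q_0W\}=DF-q_0F_q\cdot W_y\le C|q_0||W_y|$$

near the curve. By (2.6), $F$ increases by at most $C\int e_j\le2C/j$ along $(t,y_j,q_j)$ between $a$ and $b$. Letting $j\to\infty$ completes the proof of Theorem 2.1. ∎

**4. First integrals in the calculus of variations.** Let $L(t,x,v)$ be locally Lipschitz on $[0,1]\times X\times\mathbf R^n$ and convex in $v$, with $L/|v|\to\infty$ as $|v|\to\infty$, locally uniformly in $(t,x)$. We define $D$ and the three types as before, now using

$$H(t,x,p)=\max_v\{p\cdot v-L(t,x,v)\}.$$

A *minimizer* is a Lipschitz arc $x$ which locally minimizes $\int_0^1L(t,y,\dot y)\,dt$ among Lipschitz arcs with the same endpoints. A *costate* for it is an arc $p$ with $p\in\partial_vL(t,x,\dot x)$ a.e.

THEOREM 4.1. *Every minimizer has a Lipschitz costate $p$ such that $(x,p)$ respects types* I, II *and* III. *In particular, if $L$ is strictly convex in $v$, this costate conserves every locally Lipschitz first integral.*

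*Proof.* Shrink $X$ to a relatively compact neighbourhood of the range of $x$. For $R>\|\dot x\|_\infty$ and a sufficiently large constant $C_R$, put

$$\bar E(t,y_0,y)=\{(a,v):|v|\le R,\ L(t,y,v)\le a\le C_R\}.$$

The endpoints of a nearby arc can be corrected by adding an affine function. Hence for large $N$ the trajectory $(\int_0^tL,\,x)$ of $\bar E$ locally minimizes

$$y_0(1)-y_0(0)+N|y(0)-x(0)|+N|y(1)-x(1)|.$$

Proposition 2.1 and (1.2) give a costate $(-1,p)$ such that $\dot x(t)$ maximizes $p(t)\cdot v-L(t,x(t),v)$ over $|v|\le R$. By convexity $p\in\partial_vL$, so $|p|\le\Lambda$ with $\Lambda$ independent of $R$.

We may thus choose $R$ so large that the maximum defining $H$ is attained in $|v|\le R$ whenever $|p|\le\Lambda+1$. Near the curve, the Hamiltonian of $\bar E$ is then $\bar H=|q_0|H(t,y,q/|q_0|)$. Given $F$, put $\bar F=|q_0|F(t,y,q/|q_0|)$. For each fixed $q_0<0$, the substitution $q=|q_0|p$ turns $\bar F_t+\{\bar F,\bar H\}$ into $|q_0|DF$. Where $H_p$ exists we have $\bar H_q=H_p$ and $\bar H_{q_0}=p\cdot H_p-H$. It follows that $\bar F$ has the same type as $F$. Since $\bar F=F$ at $q_0=-1$, the first assertion is proved. Strict convexity of $L$ makes $H$ differentiable in $p$, which gives the second. ∎

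COROLLARY 4.1. *Let $g$ be a locally Lipschitz Riemannian metric on $X$, let $H=\frac12p\cdot g^{-1}p$, and let $F(x,p)$ be continuous with $\{F,H\}=0$. Suppose that either*

(i) *$F$ is Hölder in $x$ with an exponent $\alpha>1/2$, uniformly on compact subsets of $X\times\mathbf R^n$, or*

(ii) *$F$ is a polynomial in $p$ with continuous coefficients.*

*Then $F(x,g(x)\dot x)$ is constant along every shortest path of constant speed.*

*Proof.* Such a path minimizes $\int\frac12\dot x\cdot g\dot x$, and its only costate is $g(x)\dot x$. In case (i), $F$ is of type III with $\mu(r)=r$.

In case (ii), the term $\operatorname{div}_p(FH_x)$ in (2.1) is locally bounded. Put $P(x,v)=F(x,g(x)v)$. The product rule is valid in distributions for a continuous and a Lipschitz factor. It shows that $v\cdot P_x$ is a polynomial in $v$ with locally bounded coefficients. On the coefficients of $P$, the map $P\mapsto v\cdot P_x$ is a first order operator with constant coefficients. Its symbol, multiplication by $v\cdot\xi$, is injective for $\xi\ne0$. By interior elliptic regularity, the coefficients of $P$ lie in $W^{1,m}_{\rm loc}$ for every finite $m$. They are therefore Hölder with every exponent less than $1$, and (i) applies. ∎

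**5. Sharpness; examples.** We begin by showing that the restrictions in types I and II cannot simply be omitted.

*Example* 5.1. In $\mathbf R^2$, minimize $x_2(1)$ subject to

$$|\dot x_1|\le1,\qquad\dot x_2=|x_1|,\qquad x(0)=0.$$

The only solution is $x=0$, and $H=|p_1|+p_2|x_1|$. The only nontrivial multiplier satisfying (1.2) and (2.4) is $\lambda=1$, $p\equiv(0,-1)$. With $a=\max(-p_2,0)$, define the locally Lipschitz function

$$F=at-\operatorname{sgn}(x_1p_1)\min(a|x_1|,|p_1|).$$

It equals $at-ax_1\operatorname{sgn}p_1$ where $a|x_1|<|p_1|$, and $at-p_1\operatorname{sgn}x_1$ where $|p_1|<a|x_1|$. In both regions $DF=0$ a.e., so $F$ is a first integral. Yet $F(t,x(t),p(t))=t$.

The same mechanism gives the exact range of moduli. Let $h$ be an even convex function on $\mathbf R$, with $h(0)=0<h(p)$ for $p\ne0$. Let $\gamma$ be its inverse on $[0,\infty)$, and put

$$\tau(x,p)=\operatorname{sgn}(xp)\big[\,|p|-\gamma((h(p)-|x|)^+)\big]. \tag{5.1}$$

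LEMMA 5.1. *The function $\tau$ is continuous, has modulus $2\gamma$ in $x$, and satisfies $\{\tau,H\}=1$ on $\mathbf R^2$, where $H=h(p)-|x|$.*

*Proof.* Since $\gamma$ is subadditive, $|\tau|\le\min(|p|,\gamma(|x|))$, and $\tau$ has modulus $\gamma$ in $x$ on either side of $x=0$. This gives the first two assertions.

A continuous function of a Lipschitz first integral is a first integral, by uniform approximation in (2.1). In each open quadrant $\tau$ differs from $p\operatorname{sgn}x$ by a continuous function of $H$. So $\{\tau,H\}=1$ there.

To include the axes, multiply a test function $\psi$ by a cutoff $\chi$ which is $0$ within distance $\epsilon$ of the axes and $1$ beyond distance $2\epsilon$. The additional term $\int\tau\psi\{\chi,H\}$ is bounded by a constant times the maximum of $|\tau\psi|$ within distance $2\epsilon$ of the axes. This tends to $0$, because $\tau$ vanishes on the axes. ∎

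THEOREM 5.1. *For two moduli $\omega,\mu$, condition* (1.3) *is equivalent to the following property. Whenever $L$ is as in § 4 and its Hamiltonian satisfies* (2.3) *on compact sets, every minimizer has a costate which conserves all continuous first integrals satisfying* (2.2) *on compact sets.*

*Proof.* If (1.3) holds, choose a sequence $r_i$ realizing the lower limit and apply Theorem 4.1.

Otherwise $\omega(r)\mu(\omega(r))\ge cr$ for small $r$, with $c>0$. Take $n=1$ and

$$h(p)=\tfrac12p^2+\int_0^{|p|}\mu,\qquad L(x,v)=h^*(v)+|x|,$$

where $h^*$ is the convex conjugate. Then $L$ is as in § 4, and $H=h(p)-|x|$ satisfies (2.3). By concavity, $h(s)\ge s\mu(s)/2$ for $s\ge0$. With $A=\max(1,2/c)$ we get $h(A\omega(r))\ge r$, that is, $\gamma(r)\le A\omega(r)$, for small $r$.

By Lemma 5.1, $F=t-\tau$ is thus a first integral satisfying (2.2). The arc $x=0$ is a minimizer, its only costate is $p=0$, and $F(t,0,0)=t$. ∎

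*Example* 5.2. The exponent in Corollary 4.1 is sharp. Give the plane the metric $(1+|x_1|)(dx_1^2+dx_2^2)$, so that $H=|p|^2/(2+2|x_1|)$. With $h(p)=p^2/2$ in (5.1), put

$$F=Hx_2-p_2\,\tau(Hx_1,p_1).$$

This is continuous, and Hölder in $x$ with exponent $1/2$ on compact sets. Off the hyperplanes $x_1=0$ and $p_1=0$, the function $\tau(Hx_1,p_1)$ differs locally from $p_1\operatorname{sgn}x_1$ by a continuous function of the first integral $\frac12p_1^2-H|x_1|=H-\frac12p_2^2$. There we also have

$$\{Hx_2,H\}=\frac{Hp_2}{1+|x_1|}=\{p_1p_2\operatorname{sgn}x_1,H\}.$$

The cutoff argument of Lemma 5.1 now gives $\{F,H\}=0$ on $\mathbf R^4$. But along the shortest path $x=(0,t)$, with $p=(0,1)$, we have $F=t/2$.

Finally we show that the new conditions can reject an arc which the usual ones accept.

*Example* 5.3. Let $V$ be Lipschitz on $\mathbf R$ with $V'=\pm1$ a.e., each value being taken on a set of positive measure in every interval. On $|x_1-x_2|<1$ put

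$$W=1+V(x_1)-V(x_2),\qquad L=\tfrac12W|v|^2,\qquad H=|p|^2/(2W).$$

Along $x=(t,t)$ the only possible costate is $p=(1,1)$. There $H=1$, and

$$\partial L=\partial H=[-1,1]^2\times\{(1,1)\}.$$

So the Hamiltonian inclusion, the Erdmann and Weierstrass conditions, and the Euler inclusion of [**3**, Theorem 6.1] all hold. Since the second factor is a single point, the partially convexified Euler–Lagrange and Hamiltonian inclusions [**16**] hold as well.

However, $F=\frac12p_1^2-V(x_1)H$ is a Lipschitz first integral, because both of its terms have bracket $p_1HV'(x_1)/W$ with $H$. Along the arc, $F=\frac12-V(t)$, which is constant on no interval. By Theorem 4.1, no subarc of $x$ is a minimizer.
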